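\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Who Collects the Premium?\\ Competing Insurers and Price-Setting Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study insurers who compete in contracts before the providers of an indivisible service set a single market price. A contract is an upfront premium and a schedule that maps the price into an out-of-pocket cost. With one provider, compulsory enrollment and one contract per insurer, every symmetric pure equilibrium neutralizes insurance: patients pay the uninsured monopoly price out of pocket, and the provider collects the entire premium. This holds for arbitrary private risk types and risk preferences, and for general convex costs. We then allow voluntary enrollment, free entry and $m$ identical Cournot providers, assuming ex-ante identical risk-averse agents, log-concave demand and a strict choice among contracts. In any equilibrium only a fraction $1-1/m$ of the reimbursement works as a subsidy. The traded contract must have coinsurance at the margin, at a rate that under dual utility is the ratio of the true to the distorted probability of a claim. For smooth dual utility with increasing virtual values, the outcome is unique and an explicit inequality decides existence outside a boundary case.
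\end{abstract}

\section{Introduction}

An insurer who reimburses a drug, a hospital stay or a repair also changes what the seller can charge for it. The concern, which goes back at least to \citet{feldstein}, is that this price response may consume the protection that insurance is meant to give. \citet{dh} bring mechanism design to the problem. They study a monopolistic insurer who chooses contracts knowing their effect on a competitive service market. Many insured services, however, are sold by firms that set their own prices, and many insurers must win their customers from rivals. Insurers do have instruments for restraining a provider: they can raise cost sharing when the price rises, or stop paying above a cap. Will competing insurers use these instruments, and how much protection survives?

We answer this question in a model with the same order of moves. Insurers post contracts, agents enroll, and the price is determined afterwards. We replace the monopolistic insurer by competing ones and the price-taking providers by strategic ones. A contract specifies a premium and an out-of-pocket cost (OPC) for every possible price, so copayments, coinsurance, reference prices and exclusions are all available. Insurers and agents foresee the effect of contracts on the price.

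Theorem~\ref{thm:neutral} shows that, against a single provider, no protection survives. Suppose that enrollment is compulsory and that two or more insurers offer one contract each. In every symmetric equilibrium in pure strategies, the OPC equals a price that the provider would charge if insurance did not exist. The same agents are treated and they pay the same amount when treated. They also pay the premium, all of which goes to the provider.

The reason is a deviation that agents cannot refuse. An insurer copies his rivals' contract, cuts the premium slightly, and adds an out-of-pocket maximum that applies up to a chosen price. The new contract is better at every price, so everyone takes it. The provider then moves to the chosen price, where patients pay the monopoly price themselves. The insurer keeps almost all of the resulting gain in their joint profit.

Theorem~\ref{thm:formula} measures how much protection competition among providers restores. It considers $m$ Cournot providers, voluntary enrollment and free entry of insurers. Agents are ex-ante identical and risk averse, demand is log-concave, and agents strictly prefer the contract they hold to the others on offer. Every equilibrium has two properties.
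\begin{enumerate}
\item \textbf{Partial neutralization.} The OPC is the price that would prevail without insurance if providers received a per-unit subsidy equal to the fraction $1-1/m$ of the reimbursement. With one provider, insurance is again neutralized, and the premium is now strictly positive.
\item \textbf{Coinsurance.} The OPC rises with the price, at exactly the rate that keeps the insurer's total payout locally constant. Under dual utility, this rate is the probability of a claim divided by its distorted probability. A fixed copayment is never traded, and neither is a fixed indemnity.
\end{enumerate}
No smoothness of contracts is assumed. Entry bounds the OPC schedule from above, the providers' incentives bound it from below, and we show that the two bounds are tangent. For dual utility with increasing virtual values, Theorem~\ref{thm:existence} proves that the outcome is unique and obtains an existence criterion from the curvature at this tangency.

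Two extensions locate the source of the problem. Neutralization can persist when insurers are differentiated. It disappears, with constant marginal cost, under a single payer acting for the agents or when the provider prices each plan separately. It can also be escaped by a favorable resolution of ties between contracts, so our restrictions on equilibrium matter. We do not treat competition in screening menus.

\paragraph{Related literature.} In \citet{dh}, a higher price raises the insurer's payouts but also worsens the agents' outside option. The same two forces drive our results, with a rival's contract as the outside option. Their limited-coverage contracts share the \emph{quantity} of the service, whereas the coinsurance found here shares its \emph{price}.

That insurance can hurt consumers through prices is known. \citet{chiu} shows this for inelastic supply, and \citet{ms} study the underlying pecuniary externality. \citet{ghv} ask how the price of care affects welfare when insurance is competitive. The closest papers combine competitive insurers with provider market power. \citet{vaith} and \citet{wa} find excessive coverage, \citet{cl} compare ad valorem and specific reimbursement, and \citet{frech} study the feedback between drug prices and coinsurance. These analyses work with linear cost sharing, whereas our insurers choose the whole schedule. \citet{bcl} study the design of reimbursement under imperfect competition among producers.

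Exact neutralization is familiar in two mechanical cases: fixed supply, and proportional coinsurance for a good with zero marginal cost \citep{bmn}. To our knowledge it has not been derived from competition among insurers, nor for general costs and schedules. It contrasts with \citet{ls}, where insurance acts as a two-part tariff and removes the monopoly deadweight loss. Here that loss remains in full.

We borrow the free-entry concept from \citet{rs}, and the tradeoff between risk and moral hazard from \citet{zeck}. Our deviation exploits an externality on non-traders, as in \citet{segal}. The harm from a common price resembles the effect of price coherence in \citet{ew}. Price-contingent strategies appear in \citet{km}, demand curves that keep a seller indifferent in \citet{roesler}, and unsold contracts that deter entry in \citet{ams}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:one} and~\ref{sec:many} contain the main results, Section~\ref{sec:ext} the extensions, and Section~\ref{sec:conclusion} closing remarks.

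\section{Model}\label{sec:model}

\paragraph{Risk Types and Demand.} There is a continuum of agents of mass one. Each agent (she) privately knows her risk type $\theta$, distributed according to $F$. She later learns a valuation $b\in[0,\bar b)$, drawn from $H_\theta$, where $\bar b\le\infty$. The valuation is the loss she bears unless she obtains one indivisible unit of a service. At an OPC of $d$ she buys the unit when $b>d$, so aggregate demand is
\[
q(d)=\int[1-H_\theta(d)]\,dF(\theta).
\]
We assume that valuations have a finite mean and that $h=-q'$ is continuous and positive on $[0,\bar b)$. An atom at $b=0$ is allowed.

\paragraph{Providers.} The industry cost is $C(Q)=\int_0^Q c(x)\,dx$. The marginal cost $c\ge0$ is continuously differentiable and non-decreasing, with $c(0)<\bar b$. The industry is divided among $m\ge1$ identical providers, each of which produces $y$ units at cost $C(my)/m$. Let
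\[
\pi(d)=d\,q(d)-C(q(d)),\qquad \pi^M=\max_{d\ge0}\pi(d)>0.
\]
A maximizer $p^M$ of $\pi$ is a \emph{monopoly price}. It is what a single provider charges an uninsured population. We write $q^M=q(p^M)$.

\paragraph{The Agent's Payoff.} Type $\theta$ obtains ex-ante utility $U_\theta(t,d)$ from a premium $t$ and an OPC $d$. It is strictly decreasing in $t$ and non-increasing in $d$. The neutralization result of Section~\ref{sec:one} needs nothing more.

We say that agents are \emph{identical and risk averse} if three further conditions hold. There is a single type. Its utility $U$ is continuous, and is continuously differentiable on $\mathbb R\times[0,\bar b)$ with $U_t<0$. Finally,
\[
\omega(t,d)\equiv\frac{U_d(t,d)}{U_t(t,d)}>q(d)\qquad\text{for all }d\in(0,\bar b).
\]
Thus the agent would pay more for a small cut in the OPC than the cut saves her on average. This holds for smooth, strictly concave expected utility. It also holds for the dual utility of \citet{yaari},
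\[
U(t,d)=-t-W(d),\qquad W(d)=\int_0^d w(q(b))\,db,
\]
where the distortion $w:[0,1]\to[0,1]$ is increasing, continuously differentiable and onto, with $w(s)>s$ on $(0,1)$. In that case $\omega=w(q(d))$. In the notation of \citet{dh}, $w(s)=1-g(1-s)$.

\paragraph{Insurance.} A \emph{contract} $(t,D)$ consists of a premium $t\in\mathbb R$ and a lower semicontinuous schedule $D$ with $0\le D(p)\le p$. At price $p$, the holder can buy the service for $D(p)$, and her insurer (he) pays the rest. The \emph{null contract} has $t=0$ and $D(p)=p$. If everyone faces the OPC $d$ at price $p$, total payouts are
\[
T(p,d)=(p-d)\,q(d),
\]
and the providers jointly earn $T(p,d)+\pi(d)$.

\paragraph{Timing.}
\begin{enumerate}
\item Risk-neutral insurers publicly commit to contracts.
\item Agents choose contracts and pay premiums, correctly anticipating the price.
\item Providers observe enrollment and compete in quantities, which determines one price for all patients. A single provider simply sets the price.
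\item Valuations are realized and claims are paid.
\end{enumerate}
Suppose that everyone holds the schedule $D$, and let $Q=q(D(p))$. We say that $D$ \emph{supports} $p$ if
\begin{equation}
pQ-C(Q)\ \ge\ p'Z-C(Z)\quad\text{whenever } p'\ge0 \text{ and } 0\le Z\le m\,q(D(p'))-(m-1)Q. \tag{$EQ$}\label{EQ}
\end{equation}
This is the condition for a symmetric Cournot equilibrium. A provider whose rivals sell $(m-1)Q/m$ can sell $Z/m$ at price $p'$, and then earns $1/m$ times the right side.

\subsection{Discussion of the Model}

\paragraph{Contracts.} At any given price, a contract is what \citet{dh} call a simple deductible. Their limited-coverage items are absent because the service is indivisible. As in their model, the premium is paid upfront. It cannot be adjusted once the price is known, and agents cannot switch plans at that point.

\paragraph{Prices.} The price is unregulated, deterministic and common to all plans. One insurer's contract therefore affects the value of his rivals' contracts. Section~\ref{sec:remedies} shows that this externality is essential.

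\section{One Provider: Insurance Is Neutralized}\label{sec:one}

In this section $m=1$. There are $n\ge2$ insurers, each offers one contract, and every agent must choose one of them. An insurer is free to offer the null contract.

Given the offers, a \emph{continuation} is a price $p$ and an assignment of agents to insurers with two properties. Each agent holds a contract that is best for her at $p$. Given the assignment, the provider maximizes profit by charging $p$ and serving all demand.

An insurer's deviation is \emph{sure} if it has a continuation and raises his profit in every continuation. A \emph{symmetric equilibrium} is a contract offered by all insurers, together with a continuation, such that no insurer makes a loss or has a sure deviation. The definition is permissive, since it lets the worst continuation be used against a deviator.

\begin{theorem}\label{thm:neutral}
Suppose that there is one provider, enrollment is compulsory, and $n\ge2$ insurers offer one contract each. In every symmetric equilibrium, with contract $(t,D)$ and price $p$, the OPC $D(p)$ is a monopoly price. Insurers earn zero, $t\ge0$, and the provider earns $\pi^M+t$.
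\end{theorem}

\begin{proof}
Let $d=D(p)$. The insurers jointly earn $V=t-T(p,d)\ge0$, and the provider earns $\Pi=T(p,d)+\pi(d)$. Fix a monopoly price $p^M$. The provider could sell $q^M$ at $p^M$, so $\Pi\ge\pi^M$. The proof has three steps.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item \textbf{A contract that everyone takes.} Fix $\varepsilon>0$ and define $\hat p>p^M$ by
\[
\hat p\,q^M-C(q^M)=\Pi+\varepsilon.
\]
By \eqref{EQ}, the provider cannot sell $q^M$ at $\hat p$ under $D$. Hence $D(\hat p)>p^M$. Let the least profitable insurer offer the premium $t-\varepsilon$ and the schedule
\[
\hat D(p')=\begin{cases}\min\{D(p'),p^M\}&\text{if }p'\le\hat p,\\ D(p')&\text{if }p'>\hat p.\end{cases}
\]
The premium is lower and the OPC is nowhere higher. Every agent takes this contract, whatever price she expects.

\item \textbf{The provider's response.} Consider a price $p'\le\hat p$ with $\hat D(p')=p^M$. The provider can sell any $Z\le q^M$ there, and
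\[
p'Z-C(Z)=(p'-p^M)Z+[p^MZ-C(Z)].
\]
The bracket is at most $\pi^M$. The first term is at most $(\hat p-p^M)q^M$, with equality only if $p'=\hat p$ and $Z=q^M$. That choice earns $\Pi+\varepsilon$. At every other price the OPC is unchanged, so profit is at most $\Pi$. The unique continuation therefore has price $\hat p$ and OPC $p^M$.

\item \textbf{The deviator's profit.} He pays out $(\hat p-p^M)q^M=\Pi+\varepsilon-\pi^M$, and so earns
\[
t-\varepsilon-(\Pi+\varepsilon-\pi^M)=V+\pi^M-\pi(d)-2\varepsilon.
\]
Before deviating he earned at most $V/n$. Letting $\varepsilon\to0$ gives
\[
(1-1/n)V+[\pi^M-\pi(d)]\le0.
\]
Both terms are non-negative, so $V=0$ and $\pi(d)=\pi^M$. It follows that $t=T(p,d)\ge0$ and $\Pi=\pi^M+t$. \qedhere
\end{enumerate}
\end{proof}

Suppose that the monopoly price is unique. Then type $\theta$ obtains $U_\theta(t,p^M)$ in equilibrium and $U_\theta(0,p^M)$ in an economy without insurance. No agent gains from insurance, and every agent loses if $t>0$.

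Agents are not misled in this argument. If the original OPC is below $p^M$, they understand that the deviation will raise it. But the new price also applies to those who stay with a rival, whose contract then leaves them paying even more. Note also that $\hat D$ is non-decreasing whenever $D$ is, so the theorem survives a restriction to monotone schedules.

\begin{proposition}\label{prop:exist}
In the setting of Theorem~\ref{thm:neutral}, suppose that marginal cost is constant. A symmetric equilibrium with $t=0$ exists. If agents are identical and risk averse, every sufficiently small $t>0$ is also an equilibrium premium.
\end{proposition}

Appendix~\ref{app:one} proves this. The premium is indeterminate because deviators can be punished through the choice of continuation. The next section removes that possibility.

\section{Several Providers: Prices and Coinsurance}\label{sec:many}

Now let $m\ge1$ and let enrollment be voluntary. Throughout this section, agents are identical and risk averse and $q$ is log-concave. The monopoly price is then unique.

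A \emph{free-entry equilibrium} consists of a finite set $\mathcal M$ of contracts that includes the null contract, a traded contract $(t,D)\in\mathcal M$, and a price $p$, such that:
\begin{enumerate}[label=(\roman*)]
\item $D$ supports $p$, and $t\ge T(p,D(p))$.
\item At price $p$, agents strictly prefer $(t,D)$ to every other contract in $\mathcal M$.
\item There are no contract $(t',D')$ and price $p'$ such that $D'$ supports $p'$, $t'>T(p',D'(p'))$, and at $p'$ agents strictly prefer $(t',D')$ to every contract in $\mathcal M$.
\end{enumerate}
Condition (iii) says that no entrant can profitably attract the market, taking into account the price that he would induce. Unsold contracts are allowed, but by (ii) the outcome cannot rest on how agents break ties.

\begin{theorem}\label{thm:formula}
Suppose that agents are identical and risk averse and that $q$ is log-concave. In any free-entry equilibrium, write $d=D(p)$, $Q=q(d)$, $h=h(d)$ and $\omega=\omega(t,d)$. Then $0<d<p$, $t=(p-d)Q>0$, and
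\begin{equation}\label{eq:main}
p-d=\frac{\omega-Q}{h},\qquad p-c(Q)=\frac{\omega}{mh}.
\end{equation}
Moreover, $D$ is differentiable at $p$, with \textbf{coinsurance rate}
\begin{equation}\label{eq:rate}
D'(p)=\frac{Q}{\omega}\in(0,1).
\end{equation}
\end{theorem}

The first equation in \eqref{eq:main} is the usual balance between risk and moral hazard. The second says that insurance multiplies the Cournot markup $Q/(mh)$ by $\omega/Q$. Eliminating $\omega$ gives a relation that does not involve preferences:
\begin{equation}\label{eq:subsidy}
d-\frac{Q}{mh}=c(Q)-\Big(1-\frac1m\Big)(p-d).
\end{equation}
This is the Cournot condition of an uninsured market with a per-unit subsidy of $(1-1/m)(p-d)$. The share of the reimbursement that fails to work as a subsidy is the providers' Herfindahl index, $1/m$.

Without insurance, the Cournot price $p^N$ is the root of the strictly increasing function $b-q(b)/(mh(b))-c(q(b))$.

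\begin{corollary}\label{cor:compare}
Under the assumptions of Theorem~\ref{thm:formula}, every free-entry equilibrium has $d\le p^N<p$, and $d=p^N$ if and only if $m=1$. With one provider, all agents buy insurance voluntarily and all are strictly worse off than if it did not exist.
\end{corollary}

Indeed, \eqref{eq:subsidy} gives the claims about $d$. Since $c(q(b))+q(b)/(mh(b))$ is non-increasing, we also have $p>c(Q)+Q/(mh)\ge p^N$.

The next two subsections explain Theorem~\ref{thm:formula}. Complete proofs for this section are in Appendix~\ref{app:many}.

\subsection{Implementable Outcomes}

Call $(p,d)$ \emph{implementable} if some schedule with $D(p)=d$ supports $p$. Agents can always buy at the market price, so providers can always fall back on uninsured demand. For $Q\in(0,q(0)]$, the value of this fallback is
\[
R(Q)=\max\{p'Z-C(Z):\ p'\ge0,\ 0\le Z\le m\,q(p')-(m-1)Q\}.
\]
For $m=1$ it equals $\pi^M$. For $m\ge2$ the constraint set has a closed graph, is locally bounded, and shrinks as $Q$ grows. In both cases $R$ is non-increasing and upper semicontinuous.

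\begin{lemma}\label{lem:implement}
A pair $(p,d)$ with $0\le d\le p$ is implementable if and only if $Q=q(d)$ is positive, $p\ge c(Q)$, and $pQ-C(Q)\ge R(Q)$.
\end{lemma}

A \emph{capped copayment} implements any such pair. Its OPC is $\min\{p',d\}$ at prices $p'\le p$, and it covers nothing at higher prices. The next lemma tells us when the fallback does not constrain an entrant.

\begin{lemma}\label{lem:slack}
Let $Q=q(d)>0$ and $h=h(d)$. If $d-c(Q)\le Q/(mh)\le p-c(Q)$ and at least one of these inequalities is strict, then $pQ-C(Q)>R(Q)$.
\end{lemma}

\subsection{Why Coinsurance Arises}

Suppose that the traded schedule has slope $\kappa$ at $p$. An entrant who raises the price by a small $\delta$, keeping the OPC fixed, pays out an additional $Q\delta$. Meanwhile the traded contract loses value $\omega\kappa\delta$, which he can add to his premium.

If $\kappa>Q/\omega$, he profits by driving the price up. This is why a cap on coverage cannot survive: an insurer who refuses to pay a higher price loses his customers to one who pays it. If $\kappa<Q/\omega$, the entrant profits by driving the price down, because he need not pass on all of the saving. Lemmas~\ref{lem:implement} and~\ref{lem:slack} are used to show that both moves are feasible.

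Only $\kappa=Q/\omega$ remains. At this slope, \eqref{eq:main} gives
\[
\frac{d}{dp}\,T(p,D(p))=Q-\kappa\,[Q+(p-d)h]=0.
\]
Competition thus turns the insurers' payout into a locally fixed budget. A single provider receives the whole budget whatever it does, and prices as though insurance did not exist. Each of $m$ providers can enlarge its share of the budget by selling more, and this incentive is the subsidy in \eqref{eq:subsidy}.

\subsection{Uniqueness and Existence}

For dual utility, define
\[
\varphi(b)=b-\frac{q(b)}{h(b)},\qquad \rho(b)=\frac{w(q(b))}{h(b)},\qquad J(b)=\varphi(b)+\rho(b).
\]
Here $\varphi$ is a monopolist's marginal revenue, and $J(b)-p$ is the insurer's virtual value in \citet{dh} when there is one risk type. The system \eqref{eq:main} becomes
\begin{equation}\label{eq:yaari}
\Big(1-\frac1m\Big)J(d)+\frac1m\,\varphi(d)=c(q(d)),\qquad p=J(d).
\end{equation}
At $m=1$ the first equation is the monopoly pricing rule. Setting $1/m=0$ gives their price-taking benchmark, with $c$ as the inverse supply curve.

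\begin{theorem}\label{thm:existence}
Suppose that identical agents have dual utility, and that on $[0,\bar b)$ the function $q$ is log-concave and twice continuously differentiable and $J'>0$. Then \eqref{eq:yaari} has at most one solution with $d\in(0,\bar b)$, and it is the only possible free-entry outcome. At such a solution, let $Q=q(d)$, $\kappa=Q/w(Q)$ and
\[
\Delta=\kappa\,J'(d)\left[m\Big(2+\frac{Q\,c'(Q)}{p-c(Q)}\Big)-\kappa\,\rho'(d)\right].
\]
A free-entry equilibrium exists if $\Delta>1$, and none exists if $\Delta<1$.
\end{theorem}

At nearby prices the traded contract must be generous enough to stop entrants, but not so generous that providers move there. The inequality $\Delta>1$ says that both requirements can be met. Our general construction uses one unsold contract to deter entry at distant prices. Example~\ref{ex:exp} gives a family in which none is needed.

\begin{example}
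Take the specification illustrated by \citet{dh}, $q(b)=0.7(1-b)$ and $g(s)=s^2$, with one provider and zero cost. Then $\Delta\approx1.18$. Insurance raises the price from $0.5$ to $0.825$. Agents pay a premium of about $0.114$, and their OPC is still $0.5$.
\end{example}

\begin{example}\label{ex:exp}
Let $q(b)=\theta e^{-b}$ and $w(s)=ks$ on $[0,\theta]$, where $1<k<1/\theta$. Let marginal cost be a constant $c\ge k-1$. Then
\[
p^N=c+\frac1m,\qquad p=c+\frac km,\qquad d=p-(k-1),\qquad \kappa=\frac1k,\qquad \Delta=\frac{2m}{k}.
\]
If $k\le3/2$, then for every $m$ there is an equilibrium in which $\mathcal M$ contains only the traded and null contracts. Agents obtain $q(d)-k\theta$ in equilibrium and $k\,q(p^N)-k\theta$ without an insurance market. Insurance therefore hurts them exactly when $(1-1/m)(k-1)<\ln k$. For $k=3/2$, this happens whenever there are five or fewer providers.
\end{example}

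\section{Extensions}\label{sec:ext}

In this section there is one provider with constant marginal cost $c$. Both propositions are proved in Appendix~\ref{app:ext}.

\subsection{Differentiated Insurers}

Return to the setting of Section~\ref{sec:one}, with arbitrary risk types and preferences, and let agents also care about who insures them. Assume only that when all insurers offer the same premium and the same OPC at the expected price, each enrolls a share $1/n$ of every type. Insurers may now earn positive margins.

\begin{proposition}\label{prop:diff}
Suppose that all insurers offer the same contract $(t,D)$, with $D$ continuous, and that the provider charges $p$ and earns more than $\pi^M$. If no insurer has a deviation that is profitable in some continuation, then $D(p)$ is a local maximizer of $\pi$. If $q$ is log-concave, then $D(p)=p^M$.
\end{proposition}

This is a necessary condition, and we make no claim about existence. It shows that neutralization does not require one insurer to be able to capture the whole market.

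\subsection{Restoring Protection}\label{sec:remedies}

Now adopt the assumptions of Section~\ref{sec:many}. Consider a single payer who chooses an implementable pair and a premium to maximize the agents' utility without making a loss.

\begin{proposition}\label{prop:single}
The single payer has an optimum $(t^S,p^S,d^S)$. It satisfies $d^S\le p^S<p^M$, leaves the provider exactly $\pi^M$, and makes agents strictly better off than they are without insurance.
\end{proposition}

The available contracts can therefore lower the price and protect agents at once. Competing insurers would reach the same utility if the provider set a separate price for each plan. The provider's problem would then separate across plans, so an entrant could not change the value of a rival's contract. He could profitably beat any utility below $U(t^S,d^S)$, and no other.

Ties offer another, more fragile, escape. Suppose that insurers offer both the capped copayment for $(p^S,d^S)$ and the uncapped copayment $\min\{p',d^S\}$, each at premium $t^S$. The uncapped contract guarantees $U(t^S,d^S)$ at every price, so it deters all entry. Agents are indifferent at $p^S$, and if all of them choose the capped contract, the single payer's outcome results. But if any positive fraction chooses the uncapped one, the provider's profit is unbounded in the price. The one-contract symmetry of Section~\ref{sec:one} and condition (ii) of Section~\ref{sec:many} exclude such arrangements.

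\section{Conclusion}\label{sec:conclusion}

When providers set a common price after enrollment, an insurer can use that price to damage his rivals' contracts. In the equilibria we study, the contracts that withstand this attack hand providers a budget that does not respond to the price at the margin. A monopolistic provider then collects the premium and leaves patients with the risk they started with. With several providers, part of the reimbursement reaches patients, and the same force determines a coinsurance rate. Whether screening menus under adverse selection soften these conclusions remains open.

\appendix

\section{Proofs for Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Fix $t\ge0$ and set
\[
\Pi=\pi^M+t,\qquad p=c+\Pi/q^M,\qquad p_0=c+\Pi/q(0)<p.
\]
Let $D(p_0)=0$, $D(p)=p^M$, and $D(p')=p'$ otherwise. When everyone holds $(t,D)$, both $p_0$ and $p$ are optimal for the provider. On the path, the price is $p$ and each type splits evenly among insurers, who earn zero.

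Consider a deviation $(t',D')$. If $t'\le0$, it is never profitable. If $t'\ge t$, there is a continuation in which the price is $p_0$ and everyone chooses a rival. This settles the case $t=0$.

Now let agents be identical and risk averse, and let $0<t'<t$. If agents weakly prefer $(t,D)$ at $p_0$ or at $p$, there is again a continuation in which nobody chooses the deviator. Otherwise they strictly prefer $(t',D')$ at every price, since $D$ covers nothing elsewhere. In any continuation they then all take it. If the provider earns $\Pi'$, payouts are at least $\Pi'-\pi^M$. The deviator thus earns at most $t'+\pi^M-\Pi'$, and it suffices to show that $\Pi'\ge\Pi-(t-t')$.

Let $d'=D'(p)$, so that $\Pi'\ge(p-c)q(d')$. If $d'\le p^M$, we are done, so let $d'>p^M$. The monopoly first-order condition gives $(p^M-c)h(p^M)=q^M<\omega(0,p^M)$. Hence there are a constant $K$ and an interval $N=[p^M,p^M+\delta]$ such that, for all small $t$,
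\[
(p-c)h(b)<K<\omega(s,b)\qquad\text{for }b\in N,\ s\in[0,t].
\]
For small $t$, the inequalities $U(0,d')\ge U(t',d')>U(t,p^M)$ force $d'\in N$. The mean value theorem on the segment from $(t,p^M)$ to $(t',d')$ then gives
\[
t-t'>K(d'-p^M)>(p-c)[q^M-q(d')]\ge\Pi-\Pi'. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:many}}\label{app:many}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Suppose that $D$ supports $p$ and $D(p)=d$. If $Q=0$, then \eqref{EQ} fails at $(p',Z)=(p^M,q^M)$, so $Q>0$. Taking $p'=p$ and $Z$ slightly below $Q$ gives $p\ge c(Q)$. Since $q(D(p'))\ge q(p')$, we also get $pQ-C(Q)\ge R(Q)$.

Conversely, use the capped copayment. At prices $p'\in[d,p]$, condition \eqref{EQ} involves only $Z\le Q$. For these, $p'Z-C(Z)\le pZ-C(Z)\le pQ-C(Q)$, because $C$ is convex and $p\ge c(Q)$. At other prices there is no coverage, so the right side of \eqref{EQ} is at most $R(Q)$.
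\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Write $c=c(Q)$ and let $(p',Z)$ attain $R(Q)$. By convexity, $C(Z)\ge C(Q)+c\cdot(Z-Q)$. It therefore suffices to show that $(p'-c)Z<(p-c)Q$. This is clear if $Z=0$ or $p'\le c$. Otherwise, let $x=h\cdot(p'-d)/Q$. The first hypothesis and log-concavity give, respectively,
\[
0<p'-c\le\frac{Q}{mh}(1+mx),\qquad 0<Z\le Q\,(me^{-x}-m+1).
\]
The function $(1+mx)(me^{-x}-m+1)$ equals one at $x=0$. Its derivative is
\[
m\big[(m-1)(e^{-x}-1)-mxe^{-x}\big],
\]
which has the sign of $-x$. The function is therefore at most one, and
\[
(p'-c)Z\le\frac{Q^2}{mh}\le(p-c)Q.
\]
A strict inequality in the hypothesis makes the corresponding inequality here strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $\mu=p-c(Q)$ and $\Pi=pQ-C(Q)$. By Lemma~\ref{lem:implement}, $Q>0$, $\mu\ge0$ and $\Pi\ge R(Q)$. Also $\omega\ge Q$, with strict inequality if $d>0$.

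\medskip\noindent\textbf{Step 1: The local no-entry condition.} By (iii) and the continuity of $U$, for every implementable $(p',d')$ some contract in $\mathcal M$ yields at least $U(T(p',d'),d')$ at price $p'$. Applied to $(p,d)$, this gives $t\le T(p,d)$. By (i), $t=T(p,d)$.

The utility from any contract is upper semicontinuous in the price. By (ii), the finitely many other contracts in $\mathcal M$ therefore yield utility bounded strictly below $U(t,d)$ at prices near $p$. Hence, for all implementable $(p',d')$ near $(p,d)$,
\begin{equation}\label{eq:noentry}
U(t,D(p'))\ \ge\ U(T(p',d'),d').
\end{equation}

\noindent\textbf{Step 2: Raising the price.} For $\delta>0$ the pair $(p+\delta,d)$ is implementable, and $T(p+\delta,d)=t+\delta Q$. Fix $K>Q/\omega$. For small $\delta$ we have $U(t,d+K\delta)<U(t+\delta Q,d)$, so \eqref{eq:noentry} gives $D(p+\delta)<d+K\delta$.

We may thus apply \eqref{EQ} with $p'=p+\delta$ and $Z=m\,q(d+K\delta)-(m-1)Q$. This yields $\delta(Q-\mu mhK)+o(\delta)\le0$. Letting $\delta\to0$ and then $K\to Q/\omega$, we obtain
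\begin{equation}\label{eq:markup}
\mu\ge\frac{\omega}{mh}>0.
\end{equation}

\noindent\textbf{Step 3: Raising the quantity.} Suppose that $d>0$. Since $\mu>0$, the implicit function theorem gives functions $Z$ and $\bar D$ near $p$, with $Z(p)=Q$ and $\bar D(p)=d$, such that
\begin{equation}\label{eq:iso}
p'Z(p')-C(Z(p'))=\Pi,\qquad m\,q(\bar D(p'))-(m-1)Q=Z(p').
\end{equation}
Their derivatives at $p$ are $Z'(p)=-Q/\mu$ and $\bar D'(p)=Q/(m\mu h)$. A quantity slightly above $Z(p')$ would earn more than $\Pi$ at price $p'$. Hence \eqref{EQ} implies $D(p')\ge\bar D(p')$ near $p$. Define
\[
G(p',d')=\frac{U(t,\bar D(p'))-U(T(p',d'),d')}{|U_t(t,d)|}.
\]
Then $G(p,d)=0$, and by \eqref{eq:noentry}, $G\ge0$ at nearby implementable pairs. The partial derivatives at $(p,d)$ are
\[
G_p=Q\Big(1-\frac{\omega}{m\mu h}\Big),\qquad G_d=\omega-Q-(p-d)h.
\]

Lowering $d$ slightly at the same price raises the providers' profit and does not raise $R$. It therefore preserves implementability, and $G_d\le0$. Since $\omega>Q$, this shows that $d<p$.

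Next lower $d$ slightly and adjust the price so that $p'q(d')-C(q(d'))=\Pi$. This also preserves implementability. The direction of movement is $(-\mu h/Q,-1)$, so $G_d+(\mu h/Q)G_p\le0$. Rearranging,
\begin{equation}\label{eq:quantity}
(d-c(Q))\,h\ \le\ Q-\Big(1-\frac1m\Big)\omega\ \le\ \frac Qm.
\end{equation}

\noindent\textbf{Step 4: The fallback does not bind.} If $d>0$, then \eqref{eq:markup} and \eqref{eq:quantity} give $d-c(Q)\le Q/(mh)<\mu$. If $d=0$, then $d-c(Q)<Q/(mh)\le\mu$. In both cases Lemma~\ref{lem:slack} gives $\Pi>R(Q)$. We also have $\mu>0$ and $d<p$, and $R$ is upper semicontinuous. Every pair near $(p,d)$ with $d'\ge0$ is therefore implementable.

If $d=0$, the pair $(p-\delta,0)$ violates \eqref{eq:noentry}, since $U(t-\delta Q,0)>U(t,0)$. So $d>0$, and $(p,d)$ is an interior local minimizer of $G$. The conditions $G_d=G_p=0$ are the equations \eqref{eq:main}.

\medskip\noindent\textbf{Step 5: The slope.} The pair $(p+\delta,d)$ is now implementable for small $\delta$ of either sign. For any $\varepsilon>0$ and small $\delta\ne0$,
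\[
U\big(t,\ d+(Q/\omega)\delta+\varepsilon|\delta|\big)<U(t+\delta Q,d).
\]
Together with \eqref{eq:noentry} and Step 3, this gives
\[
\bar D(p+\delta)\le D(p+\delta)\le d+(Q/\omega)\delta+\varepsilon|\delta|.
\]
By \eqref{eq:main}, $\bar D'(p)=Q/\omega$. This proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
The functions $J$ and $\varphi$ are strictly increasing and $c\circ q$ is non-increasing. So \eqref{eq:yaari} has at most one solution, and by Theorem~\ref{thm:formula} there is no other candidate.

At the solution, let $t=T(p,d)$, and define $\mu$, $\Pi$, $Z$, $\bar D$ and $G$ as in the previous proof. Under dual utility,
\[
G(p',d')=T(p',d')+W(d')-t-W(\bar D(p')).
\]
This function and its gradient vanish at $(p,d)$. Since $G_d(p',d')=h(d')[J(d')-p']$, we have $G_{dd}=hJ'(d)$ and $G_{pd}=-h$ at that point. From \eqref{eq:iso},
\[
(W\circ\bar D)'=-\frac{\rho(\bar D)Z'}{m},\qquad Z''(p)=\frac{Q}{\mu^2}\Big(2+\frac{Qc'(Q)}{\mu}\Big).
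\]
Using $m\mu=\rho(d)$, $\bar D'(p)=\kappa$ and $Q/\rho(d)=\kappa h$, we get
\[
G_{pp}=\kappa h\Big[m\Big(2+\frac{Qc'(Q)}{\mu}\Big)-\kappa\rho'(d)\Big].
\]
The Hessian determinant is therefore $h^2(\Delta-1)$. In an equilibrium, $(p,d)$ is a local minimizer of $G$, so $\Delta\ge1$ is necessary.

Now let $\Delta>1$. The Hessian is positive definite, so $G\ge0$ near $(p,d)$. For $p'$ near $p$, the global minimizer of $G(p',\cdot)$ is $J^{-1}(p')$, which is near $d$. We can thus choose $I=[p-\delta,p+\delta]$ such that, for all $p'\in I$,
\[
G(p',\cdot)\ge0,\qquad \bar D(p')<p',\qquad p'>c(Z(p')).
\]
Let $D=\bar D$ on $I$ and $D(p')=p'$ elsewhere. Let $\mathcal M$ consist of $(t,D)$, the null contract, and one unsold contract. The unsold contract has zero premium, no coverage in the interior of $I$, and zero OPC at all other prices.

For (i), profit at $p'\in I$ is increasing in quantity up to $Z(p')$, where it equals $\Pi$. Outside $I$, profit is at most $R(Q)$. This is below $\Pi$ by Lemma~\ref{lem:slack}, whose hypothesis follows from \eqref{eq:main} and \eqref{eq:subsidy}.

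For (ii), both alternatives yield $-W(p)$ at price $p$. Since $d<p$ is the unique minimizer of $G(p,\cdot)$, we have $W(p)-t-W(d)=G(p,p)>0$.

For (iii), at prices in $I$ the inequality $G\ge0$ shows that no profitable contract beats $(t,D)$. At other prices, none beats the unsold contract.
\end{proof}

\begin{proof}[Proof that no unsold contract is needed in Example~\ref{ex:exp}]
Let $k\le3/2$, $\mu=k/m$ and $x=p'-c$. Set $D(p')=0$ for $x\le0$, and for $x>0$ define $D$ by
\[
q(D(p'))=\min\Big\{\theta,\ \frac Qm\Big(m-1+\frac\mu x\Big)\Big\}.
\]
Since $R(Q)\le\mu Q$, we have $D(p')\le p'$. The schedule supports $p$ by construction, and (ii) holds as in the previous proof. It remains to check (iii). Implementable pairs have $x\ge0$.

Measure utility by $(U+k\theta)/Q$. An entrant who breaks even at $(p',d')$, with $z=q(d')/Q$, delivers
\[
z\,(1+\mu-x-\ln z)\ \le\ e^{\mu-x}.
\]
The left side is concave in $z$ and peaks at $z=e^{\mu-x}$.

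If $D(p')=0$, the traded contract delivers $1-k+ke^{d}\ge e^d\ge e^{\mu}$, where the last step uses $c\ge k-1$. Otherwise it delivers $v(x)=1-\mu+\mu^2/x$. The function $e^{x-\mu}v(x)$ equals one at $x=\mu$, and its derivative has the sign of $(x-\mu)[(1-\mu)x+\mu]$. Hence $v(x)\ge e^{\mu-x}$ for all $x>0$ when $m\ge2$, because then $\mu\le1$. When $m=1$, the same inequality holds for $x\le3$.

Finally, let $m=1$ and $x>3$. Here $\pi^M=Q$, so implementability requires $z\ge1/x$, and $1/x>e^{k-x}$. The entrant therefore delivers at most $(1+k-x+\ln x)/x$. This is at most $v(x)$ provided that
\[
(2-k)x+k^2-k-1-\ln x\ge0.
\]
The left side is increasing for $x\ge3$, and at $x=3$ it equals $(2-k)^2+1-\ln3>0$.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
Let $d=D(p)$ and $\Pi(p')=(p'-c)q(D(p'))$. For $p'$ near $p$, let one insurer keep the premium $t$, offer the OPC $D(p')$ at price $p'$, and cover nothing at other prices. If agents expect $p'$, he enrolls a share $1/n$ of every type. The provider then earns $\Pi(p')$ at $p'$. At any other price it earns at most
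\[
(1-1/n)\,\Pi(p)+\pi^M/n<\Pi(p).
\]
By continuity, $p'$ is optimal for the provider when it is close enough to $p$, so this is a continuation.

As the deviation is unprofitable, $T(p',D(p'))\ge T(p,d)$. Since also $\Pi(p')\le\Pi(p)$, we obtain
\[
\pi(D(p'))=\Pi(p')-T(p',D(p'))\le\pi(d).
\]
For $p'>p$, the inequality $\Pi(p')\le\Pi(p)$ forces $D(p')>d$. For $p'<p$, the inequality $T(p',D(p'))\ge T(p,d)$ forces $D(p')<d$. By continuity, the values $D(p')$ cover a neighborhood of $d$, so $d$ is a local maximizer of $\pi$. If $q$ is log-concave, $p^M$ is the only critical point of $\pi$ in $(0,\bar b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
By Lemma~\ref{lem:implement}, the cheapest way to implement an OPC $d<\bar b$ has price $c+\pi^M/q(d)$ and payout $\pi^M-\pi(d)$. The single payer thus maximizes $U(\pi^M-\pi(d),d)$. Values $d>p^M$ are worse than $p^M$, so a maximizer $d^S$ exists in $[0,p^M]$. At $d=p^M$ the objective equals $U(0,p^M)$, and its derivative is $U_d(0,p^M)<0$. Hence $d^S<p^M$ and the maximum exceeds $U(0,p^M)$. Finally, $p^S=c+\pi^M/q(d^S)$ lies in $[d^S,p^M)$.
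\end{proof}

\end{document}
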